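\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Horn}{\mathcal{H}}
\newcommand{\dyad}{\Horn^{2c}_{2,\infty}}
\newcommand{\Cl}{\mathcal{G}}
\newcommand{\Me}{\mathcal{M}}
\newcommand{\LL}{\mathsf{L}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\CC}{\mathsf{C}}

\begin{document}

\title{Reduction of Second-Order Horn Fragments with Negation over Minor-Free Background Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Many inductive logic programming systems build programs from a finite set of second-order Horn clauses, called metarules. No such set derives all dyadic clauses by SLD-resolution. We show that a finite set does suffice, up to equivalence and with stratified negation, when the graph of the background knowledge excludes a fixed minor, for instance when it is planar. The set depends only on the minor and on the arity of the predicates, and needs no order on the constants. It covers all Datalog programs whose recursive predicates, if any, are monadic or guarded. For graph classes closed under topological minors, an excluded minor is also necessary. We extend the result to all of first-order logic: on structures that exclude a fixed minor, every sentence can be written with a fixed number of variables if counting quantifiers are allowed.
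\end{abstract}

\section{Introduction}

Systems for Inductive Logic Programming (ILP) often restrict the shape of the rules they learn by means of \emph{metarules} \cite{mil}, such as
\[ P_0(x_1,x_2)\leftarrow P_1(x_1,x_3),P_2(x_3,x_2). \]
A few metarules can go a long way, because invented predicates allow a long rule to be cut into short ones. Tourret and Cropper \cite{tc} studied this process as \emph{derivation reduction}. They proved that the fragment $\dyad$ of 2-connected clauses of arity at most two has no finite subset from which SLD-resolution derives the rest. Their irreducible clauses start with
\[ C_{base}=P_0(x_1,x_2)\leftarrow P_1(x_1,x_3),P_2(x_1,x_4),P_3(x_2,x_3),P_4(x_2,x_4),P_5(x_3,x_4). \]
They concluded that systems with finitely many metarules are incomplete, and asked how this could be overcome. We give an answer in terms of the data.

\subsection{Motivation}

A derivation rewrites a clause in a way that is valid for all background knowledge. A learner only needs it to be valid for the kind of background knowledge that it will meet. Join two constants when they occur in a common fact, and suppose that the resulting graph is a forest. Then two of $x_1,x_3,x_4$ coincide whenever the body of $C_{base}$ holds, so $C_{base}$ can be replaced by clauses with three variables.

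This argument works whenever the treewidth is bounded. It does not apply to maps, game boards or images, whose graphs may be planar and still contain large grids. Indeed, over planar graphs no finite set of metarules suffices for definite programs (Sect.~\ref{sec:neg}). Our main result is that negation removes this obstacle, on planar graphs and on every class that excludes a minor. The negation is used only to describe the graph. The rest of the rewritten program is definite.

\subsection{Contributions}
\begin{itemize}
\item For every excluded minor and every bound on the arity, we show that one finite set of metarules with at most two body literals, used with stratified negation, expresses every Datalog program whose recursive predicates are monadic or guarded. Non-recursive programs stay non-recursive, and the rewriting is computable (Sect.~\ref{sec:pos}).
\item We classify the graph classes closed under topological minors. Finitely many metarules express $\dyad$ with negation exactly when the class excludes a minor, and without negation exactly when it has bounded treewidth (Sect.~\ref{sec:neg}).
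\item For every excluded minor, we show that there is a $k$ such that every first-order sentence is equivalent to a $k$-variable sentence with counting quantifiers on all structures, finite or infinite, that exclude this minor (Sect.~\ref{sec:fo}).
\end{itemize}

\section{Related Work}

\subsubsection{Metarule Reduction.}
Metarules have been reduced by entailment \cite{cm}, by derivation \cite{tc,ct} and by subsumption \cite{ct}. They can also be learned by specialising more general ones \cite{pm}. These reductions do not take the shape of the background knowledge into account. Cerna and Cropper \cite{cc} combine negation with predicate invention in an ILP system. Our results concern the expressive power of this combination.

\subsubsection{Bounded-Variable Logic.}
Bounding the size of rules amounts to bounding the number of variables in formulas. Three variables suffice for coloured linear orders \cite{ik}, whereas no fixed number suffices for finite graphs, even ordered ones \cite{rossman}. Like Immerman and Kozen \cite{ik}, we use compactness to turn the question into one about infinite structures. Our negative results are applications of the construction of Cai, F\"urer and Immerman \cite{cfi}.

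\subsubsection{Logic on Minor-Free Graphs.}
The closest work is that of Grohe \cite{grohe12,grohe17}. He proved that each finite graph excluding a fixed minor is identified by a counting sentence with boundedly many variables. For planar graphs four variables suffice \cite{kps}, and logarithmic quantifier depth suffices with a bounded number of variables \cite{gk}. These sentences grow with the graph, so they describe a given property only as an infinite disjunction. We obtain a single sentence for graphs of all sizes, and for Horn clauses we need no counting. We apply Grohe's structure theorem to finite pieces of an infinite graph. The main new step is to show that boundedly many variables find enough such pieces (Prop.~\ref{prop:escape}).

\subsubsection{Model Checking.}
First-order sentences can be evaluated efficiently on much larger classes \cite{dkt,dmt}. The quantifier elimination of \cite{dkt} first expands the input by colourings and functions that an algorithm chooses. A logic program over unordered constants cannot make such choices, and our theorems fail already on graphs of degree three.

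\subsubsection{Model Theory of Sparse Graphs.}
The use of infinite models for sparse graphs goes back to Podewski and Ziegler \cite{pz}, and the decomposition of a structure over an elementary substructure to Baldwin and Shelah \cite{bs}. Prop.~\ref{prop:model} is an argument of this kind; see also \cite{flipper}. Adding edges between highly connected vertices, as in Def.~\ref{def:link}, is an idea from treewidth algorithms \cite{bod}.

\section{Problem Statement}

\subsection{Preliminaries}

Let $\sigma$ be a finite set of predicate symbols. A \emph{structure} has a non-empty, possibly infinite domain. It interprets $\sigma$ and a further symmetric, irreflexive predicate $E$, its \emph{graph}. Distinct elements that occur in a common $\sigma$-fact must be adjacent. \emph{Background knowledge} is a finite structure in which every element and every edge occurs in a $\sigma$-fact. A structure is \emph{$K_h$-minor-free} if its graph is. We always assume $h\geq3$.

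For a set $D$ of vertices, $N(D)$ is the set of vertices outside $D$ that have a neighbour in $D$. A \emph{clique} is a possibly empty set of pairwise adjacent vertices, or a tuple that lists such a set.

A \emph{metarule} is a function-free definite clause whose predicates are variables. Following \cite{tc}, $\Horn_{a,b}$ is the set of metarules with arities at most $a$ and at most $b$ body literals. We keep all such clauses up to renaming, so this set is finite. The fragment $\dyad$ consists of the connected metarules of arity at most two in which every term variable occurs in at least two literals.

A \emph{program} is a Datalog program with stratified negation, without constants, and with one target predicate. It receives only the $\sigma$-facts as input. It is \emph{definite} if it has no negation. For a set $\Me$ of metarules, an \emph{$\Me$-program} is a program whose rules arise from members of $\Me$ by substituting predicate symbols and possibly negating body literals.

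A predicate is \emph{recursive} if it depends on itself. It is \emph{guarded} if each of its rules has a $\sigma$-atom in the body that contains all the head variables. A definite program is \emph{local} if each recursive predicate is monadic or guarded. Thus non-recursive definite programs and monadic Datalog programs are local, whatever the length of their rules. We read a metarule as a one-rule program with distinct predicate symbols.

\subsection{Reduction over a Class}

\begin{definition}[Reducibility]
A set of programs is \emph{reducible to $\Me$ over} a graph class $\Cl$ if, for each of its programs, some $\Me$-program computes the same target relation on all background knowledge whose graph is in $\Cl$. It is \emph{definitely reducible} if these $\Me$-programs can be chosen definite.
\end{definition}

The problem is to determine the classes $\Cl$ for which $\Me$ can be finite.

\section{Fragments of Interest}

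A formula has \emph{width} $k$ if each of its subformulas has at most $k$ free variables. Equivalently, it can be written with $k$ variable names. We use three sets of formulas of width $k$:
\begin{itemize}
\item $\LL^k$ contains the first-order formulas that mention only $E$ and equality.
\item $\PP^k$ contains the formulas built from $\sigma$-atoms and $\LL^k$ formulas by $\wedge$, $\vee$ and $\exists$.
\item $\CC^k$ contains the formulas built from all atoms by Boolean connectives and the counting quantifiers $\exists^{\geq m}$, $m\geq1$.
\end{itemize}

\begin{proposition}[From Formulas to Metarules]\label{prop:transl}
Let $n\geq2$ bound the arities in $\sigma$. On background knowledge, every $\PP^n$ formula is computed by a non-recursive $\Horn_{n,2}$-program that negates only predicates defining $\LL^n$ formulas. For a positive existential formula without $E$, the program is definite.
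\end{proposition}
\begin{proof}
Projections of the $\sigma$-facts define the domain $U_1(x)$ and the relation $T(x,y)$ of occurring in a common fact. Rules with at most two body literals then define the full relations $U_j$ of arity $j\leq n$. Add $eq(x,x)\leftarrow U_1(x)$ and, if needed, $E(x,y)\leftarrow T(x,y),\neg eq(x,y)$.

Write $\forall$ as $\neg\exists\neg$ and invent a predicate for each subformula, with its free variables as arguments. An atom, a conjunction and an existential quantifier each take one rule. A disjunction takes two rules of the form $P(\bar x)\leftarrow U_j(\bar x),Q(\bar y)$. A negation takes the rule $P(\bar x)\leftarrow U_j(\bar x),\neg Q(\bar x)$.\qed
\end{proof}

By \emph{saturated} we mean $\aleph_1$-saturated: every finitely satisfiable set of formulas in finitely many variables and countably many parameters is realised. Every structure has a saturated elementary extension, and every countable set lies in a countable elementary substructure \cite{hodges}. The following criterion is standard.

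\begin{proposition}[Compactness]\label{prop:comp}
Let $\mathsf F$ be $\PP^k$ or $\CC^k$, and let $\varphi$ be a first-order sentence. Suppose that $G\models\varphi$ implies $G'\models\varphi$ whenever $G,G'$ are saturated and $K_h$-minor-free and every $\mathsf F$ sentence true in $G$ is true in $G'$. Then $\varphi$ is equivalent to an $\mathsf F$ sentence on all $K_h$-minor-free structures. Such a sentence can be computed from $\varphi$, $h$ and $k$.
\end{proposition}
\begin{proof}
The $K_h$-minor-free structures are the models of a recursive theory $T_h$, which forbids each finite subgraph with a $K_h$ minor. By passing to elementary extensions, the hypothesis holds for all models of $T_h$. So for each model $G$ of $T_h$ and $\varphi$, the $\mathsf F$ sentences true in $G$ imply $\varphi$ modulo $T_h$. By compactness one of them, $\psi_G$, does. By compactness again, $\varphi$ implies a finite disjunction of the $\psi_G$. To find an equivalent sentence, enumerate the consequences of $T_h$.\qed
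\end{proof}

\section{Local Programs are Reducible over Minor-Free Graphs}\label{sec:pos}

Fix $h$, let $w$ be the number given by Prop.~\ref{prop:finite} below, and put $k=w+h^2+h+2$. This number does not depend on $\sigma$. Let $G,G'$ be saturated $K_h$-minor-free structures, with graphs $\Gamma,\Gamma'$. We will map finite parts of $G$ into $G'$ piece by piece. A piece consists of the elements that a short tuple determines up to finitely many choices. What lies outside a piece is attached to it by small sets, and each of these sets starts a new piece.

\subsection{Indistinguishable Tuples}

We treat two settings at once. The second is needed in Sect.~\ref{sec:fo}.
\begin{itemize}
\item In the \emph{positive setting}, $\bar a\sim\bar a'$ means that the tuples satisfy the same $\LL^k$ formulas. Moreover, $\bar a\preceq\bar a'$ means that every $\PP^k$ formula true of $\bar a$ is true of $\bar a'$.
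\item In the \emph{counting setting}, both $\bar a\sim\bar a'$ and $\bar a\preceq\bar a'$ mean that the tuples satisfy the same $\CC^k$ formulas.
\end{itemize}
Each tuple is taken from $G$ or from $G'$ and has length at most $k$. Both relations are preserved when coordinates are dropped or reordered, and $\preceq$ implies $\sim$.

\begin{proposition}[Transfer]\label{prop:transfer}
Let $|\bar a|<k$.
\begin{enumerate}
\item If $\bar a\preceq\bar a'$, then for every $b$ there is a $b'$ with $\bar ab\preceq\bar a'b'$. The same holds for $\sim$.
\item In the counting setting, if $\bar a\sim\bar a'$, then $\bar a$ and $\bar a'$ have equally many one-element extensions in each $\sim$-class, where all infinite numbers count as equal.
\item If $\bar a\sim\bar a'$ and $|\bar a|\leq k-2$, then for every walk $v_0,\ldots,v_\ell$ there is a walk $v'_0,\ldots,v'_\ell$ with $\bar av_i\sim\bar a'v'_i$ for all $i$.
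\end{enumerate}
\end{proposition}
\begin{proof}
If $\theta$ is a finite conjunction of formulas of the relevant fragment that are true of $\bar ab$, then $\exists y\,\theta$ is true of $\bar a'$. Saturation gives (1). The same argument with $\exists^{\geq m}$ and $m$ distinct elements gives (2). For (3), use (1) repeatedly to obtain $\bar av_iv_{i+1}\sim\bar a'v'_iv'_{i+1}$.\qed
\end{proof}

In (3), the new walk visits the entries of $\bar a'$ exactly when the old one visits the corresponding entries of $\bar a$. Suppose that some entries of $\bar a$ are deleted from the graph. Then $\sim$ preserves whether two other entries lie in the same component, and which deleted entries are adjacent to their components. We refer to all such uses of Prop.~\ref{prop:transfer} as \emph{transfer}.

\subsection{Graph Completion}

\begin{definition}[Completion]\label{def:link}
Distinct vertices $u,v$ are \emph{linked} if there is a set $S\ni u,v$ with $|S|<h$ such that at least $h^2$ components of $\Gamma-S$ are adjacent to both. The graph $\Gamma^+$ is $\Gamma$ with an edge added for each linked pair. The graph $\Gamma'^+$ is defined likewise.
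\end{definition}

The notation $N(D)$ continues to refer to $\Gamma$ and $\Gamma'$.

\begin{proposition}[Completion]\label{prop:plus}
\begin{enumerate}
\item If $uv\sim u'v'$ and $u,v$ are linked, then so are $u',v'$.
\item If $|S|<h$, then $\Gamma-S$ and $\Gamma^+-S$ have the same components.
\item $\Gamma^+$ is $K_h$-minor-free. In particular, its cliques have fewer than $h$ elements.
\end{enumerate}
\end{proposition}
\begin{proof}
For (1), transfer the set $S$ and one vertex from each of the $h^2$ components. For (2), a linked pair outside $S$ is joined by $h^2$ internally disjoint paths of $\Gamma$, and one of them avoids $S$.

For (3), a $K_h$ minor would use finitely many added edges. Hence there would be a $K_h$-minor-free graph $\Gamma_1$ between $\Gamma$ and $\Gamma^+$, and a pair $u,v$ linked through a set $S$, such that $\Gamma_1+uv$ has a $K_h$ minor. Take a minimal subgraph $W$ with this minor. It is connected and contains $uv$. It consists of $h$ trees and one edge between each two of them, and every leaf of a tree is incident with such an edge. So its degrees are at most $h-1$.

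By (2), each component of $\Gamma-S$ that meets $W$ contains a $W$-neighbour of a vertex of $S$. There are therefore at most $(h-1)^2$ such components. Some component adjacent to both $u$ and $v$ avoids $W$, and a path through it can replace the edge $uv$. This gives a $K_h$ minor in $\Gamma_1$, a contradiction.\qed
\end{proof}

\begin{proposition}[Components Outside a Substructure]\label{prop:model}
Let $M$ be a countable elementary substructure of $G$, and let $D$ be a component of $\Gamma-M$. Then $N(D)$ is a clique $\bar s$ of $\Gamma^+$. For all $c\in D$, all tuples $\bar x$ in $M$ and all $m$, there are $c_1,\ldots,c_m$ in distinct components of $\Gamma-\bar s$ that satisfy the same first-order formulas over $\bar x\bar s$ as $c$.
\end{proposition}
\begin{proof}
Note that $N(D)\subseteq M$. Suppose that it contains distinct elements $s_1,\ldots,s_h$. Some finite connected set $T\subseteq D$ is adjacent to all of them, and $T$ avoids every finite subset of $M$. By elementarity, we can choose inside $M$, one after another, disjoint connected sets $T_1,\ldots,T_h$ that avoid the $s_i$ and are adjacent to all of them. The sets $T_i\cup\{s_i\}$ form a $K_h$ minor. Hence $|N(D)|<h$. Let $\bar s$ list $N(D)$.

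Let $\theta$ be a formula over $\bar x\bar s$ that is true of $c$, and let $r\in\mathbb N$. In $\Gamma-\bar s$, the element $c$ has infinite distance from each element of $M\setminus\bar s$. By elementarity, we can choose in $M\setminus\bar s$, one after another, $m$ solutions of $\theta$ at pairwise distance greater than $r$ in $\Gamma-\bar s$. Since $\theta$ and $r$ are arbitrary, saturation gives $c_1,\ldots,c_m$. The component of each $c_i$ is adjacent to every entry of $\bar s$, as that of $c$ is. Taking $m=h^2$ shows that these entries are pairwise linked.\qed
\end{proof}

\subsection{Elements of Finite Type}

Fix tuples $\bar x$ in $G$ and $\bar x'$ in $G'$, of length at most $h$, with $\bar x\sim\bar x'$.

\begin{definition}[Finite Type]
The \emph{type} of $c\in G$ is the $\sim$-class of $\bar xc$, and the type of $c\in G'$ is that of $\bar x'c$. A type is \emph{finite} if it has finitely many realisations in both $G$ and $G'$, and \emph{infinite} otherwise. The sets of elements of finite type in $G$ and $G'$ are $B=B(\bar x)$ and $B'=B(\bar x')$.
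\end{definition}

The set $B$ contains $\bar x$, and membership in it is preserved by any transfer that includes $\bar x$. Let $M,M'$ be any countable elementary substructures that contain $\bar x,\bar x'$. By Prop.~\ref{prop:model}, $B\subseteq M$ and $B'\subseteq M'$. Conversely, by saturation, every infinite type is realised in $G\setminus M$ or in $G'\setminus M'$. The next proposition moves a whole component out of the substructure. When an element may lie in either structure, the symbols $\Gamma$, $B$, $M$ and $\bar x$ denote the objects on its side.

\begin{proposition}[Escape]\label{prop:escape}
\begin{enumerate}
\item Every infinite type has a realisation, in $G$ or in $G'$, whose component in $\Gamma-B$ is disjoint from $M$. In the counting setting it has one on each side.
\item For every component $D$ of $\Gamma-B$, the set $N(D)$ is a clique of $\Gamma^+$.
\end{enumerate}
\end{proposition}
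\begin{proof}
Let $D$ be a component of $\Gamma-B$, let $c_0\in D$, and let $\tau$ be the type of $c_0$. Every infinite type arises in this way. For $c\notin M$, let $D_c$ be the component of $c$ in $\Gamma-M$. Let $\rho(c)\leq\infty$ be the distance in $\Gamma-B$ from $c$ to $M\setminus B$. If $\rho(c)$ is finite, call the elements of $M\setminus B$ at this distance \emph{nearest} to $c$, and let $\nu(c)$ be their number. They lie in $N(D_c)$, so $1\leq\nu(c)<h$.

\smallskip\noindent\emph{Step 1: for every $r$, some realisation $c\notin M$ of $\tau$ has $\rho(c)>r$.}
Take a realisation $c\notin M$ with $\rho(c)$ finite. It suffices to find a realisation $c^*\notin M$ such that either $\rho(c^*)>\rho(c)$, or $\rho(c^*)=\rho(c)$ and $\nu(c^*)<\nu(c)$.

Let $\bar s$ list $N(D_c)$, with $s_1$ nearest to $c$. By Prop.~\ref{prop:model}, there are $c_1,\ldots,c_h$ in distinct components of $\Gamma-\bar s$ with $\bar x\bar sc_j\sim\bar x\bar sc$. Each of these components is adjacent to $s_1$. Since $s_1\notin B$, its type has a realisation $s_1^*\notin M$ on some side. Extend $\bar xs_1\sim\bar xs_1^*$ to
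\[ \bar x\,\bar s\,c_1\cdots c_h\ \sim\ \bar x\,\bar s^*c_1^*\cdots c_h^*. \]
By transfer, the $c_j^*$ lie in $h$ distinct components of $\Gamma-\bar s^*$, each adjacent to $s_1^*$. If such a component meets $M$, then it contains an element of $N(D_{s_1^*})$, namely the first element of $M$ on a path into it from $s_1^*$. As $|N(D_{s_1^*})|<h$, one of the components, $K$, avoids $M$. Let $c^*$ be the element $c_j^*$ in $K$. Then $\bar x\bar sc\sim\bar x\bar s^*c^*$, so $c^*$ realises $\tau$.

Consider a path in $\Gamma-B$ from $c^*$ to $M$. It leaves $K$, and first does so at some $s_i^*$. Its segment up to $s_i^*$ transfers to a walk in $\Gamma-B$ from $c$ to $s_i\in M$. The segment thus has length at least $\rho(c)$, with equality only if $s_i$ is nearest to $c$. Hence $\rho(c^*)\geq\rho(c)$. If equality holds, every element nearest to $c^*$ is an $s_i^*\in M$ such that $s_i$ is nearest to $c$. The index $1$ is excluded because $s_1^*\notin M$. So $\nu(c^*)<\nu(c)$.

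\smallskip\noindent\emph{Step 2: $|N(D)|<h$.}
Otherwise, for some $r$, there are paths of length at most $r$ from $c_0$ to $h$ distinct elements of $B$, with all other vertices outside $B$. Transfer these elements and paths to a realisation $c$ with $\rho(c)>r$. The resulting walks avoid $M$ until their last vertices, which lie in $B\subseteq M$. Hence $|N(D_c)|\geq h$, contrary to Prop.~\ref{prop:model}.

\smallskip\noindent\emph{Step 3: proof of (1).}
On each side, let $F\subseteq B$ be the set of elements that have the type of some member of $N(D)$. It is finite by Step 2. Every walk from $c_0$ that avoids $F$ avoids $B$. By transfer the same is true for every realisation $c$ of $\tau$, so the components of $c$ in $\Gamma-F$ and in $\Gamma-B$ coincide.

Consider the formulas over $M$ which say that $c$ realises $\tau$ and that its distance from $s$ in $\Gamma-F$ exceeds $r$, for all $s\in M\setminus F$ and all $r$. They are first-order because $F$ is finite. By Step 1 they are finitely satisfiable on at least one side, and saturation gives the required element.

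In the counting setting, Prop.~\ref{prop:transfer}(2) shows that $B$ depends only on $G$ and $\bar x$, and likewise for $B'$. We may therefore run the argument with both structures equal to $G$, or both equal to $G'$.

\smallskip\noindent\emph{Step 4: proof of (2).}
Let $c$ be the realisation given by (1). Its component in $\Gamma-B$ is $D_c$. Transferring $N(D)$ from $c_0$ to $c$ yields a tuple of distinct elements of $N(D_c)$, which is a clique of $\Gamma^+$ by Prop.~\ref{prop:model}. By Prop.~\ref{prop:plus}(1), $N(D)$ is a clique of $\Gamma^+$ too.\qed
\end{proof}

\subsection{Mapping the Elements of Finite Type}

We use Grohe's theorem that classes with an excluded minor admit definable ordered treelike decompositions. Written out, it says the following.

\begin{theorem}[Definable Structure Theorem \cite{grohe12,grohe17}]\label{th:grohe}
For every $h$ there are a number $d$ and formulas of inflationary fixed-point logic that define the following in every finite $K_h$-minor-free graph: an acyclic digraph whose nodes are $d$-tuples of vertices, two disjoint vertex sets $S_t,I_t$ for each node $t$, and a linear order on each \emph{bag}
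\[ \beta_t=V_t\setminus\bigcup\{I_u : u\text{ a child of }t\},\qquad\text{where } V_t=S_t\cup I_t. \]
They satisfy these conditions:
\begin{enumerate}
\item $N(I_t)\subseteq S_t$.
\item If $u$ is a child of $t$, then $I_u\subseteq I_t$ and $V_u\subseteq V_t$.
\item Two children $u,v$ of a node are \emph{parallel}, i.e.\ $S_u=S_v$ and $I_u=I_v$, or satisfy $V_u\cap V_v=S_u\cap S_v$.
\item Every component of the graph equals $I_t$ for some $t$ with $S_t=\emptyset$.
\end{enumerate}
\end{theorem}

The next proposition adapts Grohe's use of these decompositions for canonisation.

\begin{proposition}[Finite Graphs]\label{prop:finite}
For every $h$ there is a $w$ with the following property. Let $\Delta,\Delta'$ be finite $K_h$-minor-free graphs. Let $R$ relate tuples of $\Delta$ to tuples of $\Delta'$ of the same length, at most $w$. Assume that:
\begin{itemize}
\item $R$ relates the empty tuples and is preserved when coordinates are dropped or reordered;
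\item related tuples satisfy the same $\LL^w$ formulas;
\item if $\bar c\mathrel R\bar c'$ and $|\bar c|<w$, there is a map $\pi\colon\Delta\to\Delta'$ with $\bar cb\mathrel R\bar c'\pi(b)$ for all $b$.
\end{itemize}
Then there is a map $g\colon\Delta\to\Delta'$ with $\bar c\mathrel Rg(\bar c)$ for every clique $\bar c$. If $\pi$ can always be chosen bijective, then $g$ can be chosen to be an isomorphism.
\end{proposition}
\begin{proof}
Decompose both graphs by Th.~\ref{th:grohe}. Add the empty tuple as a root, with $S$ empty and $I$ the whole graph. Its children are the nodes $t$ such that $S_t$ is empty and $I_t$ is a component. Its bag is empty, and conditions (1)--(3) still hold.

On any two finite graphs, a fixed-point formula is equivalent to a first-order formula whose width depends only on the fixed-point formula \cite{ef}. Being the $i$th element of a linear order can be expressed in a width independent of $i$. We can thus choose $w\geq3d+h$ so that related tuples agree on being nodes, children and parallel, on membership in $S_t$ and $I_t$, on the sizes of bags and on positions in bags.

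Choose one child $u$ of $t$ from each parallel class. By (1)--(3), $V_t$ is the disjoint union of $\beta_t$ and the sets $I_u$, and $S_u\subseteq\beta_t\cap\beta_u$. Every clique in $V_t$ lies in $\beta_t$ or in some $V_u$.

For nodes $t\mathrel Rt'$, let $f\colon\beta_t\to\beta_{t'}$ be the order-preserving bijection. By induction on the height of $t$, we extend $f$ to a map $g_t\colon V_t\to V_{t'}$ that is as required on the cliques in $V_t$. At the root this gives $g$.

If $\bar c$ consists of at most $h$ elements of $\beta_t$, then $t\bar c\mathrel Rt'\bar c'$ for some $\bar c'$, and the positions force $\bar c'=f(\bar c)$. So $f$ is an isomorphism of the bags and is as required on their cliques. For each chosen child $u$, take $u'$ with $tu\mathrel Rt'u'$, and take $g_u\colon V_u\to V_{u'}$ by induction. For $s\in S_u$, take $s'$ with $tus\mathrel Rt'u's'$. Its positions in the two bags force $f(s)=s'=g_u(s)$. Hence the union of $f$ and the $g_u$ is a suitable map $g_t$.

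Suppose now that the maps $\pi$ are bijective. Using them $d$ times gives a bijection $u\mapsto u'$ from the children of $t$ to those of $t'$, with $tu\mathrel Rt'u'$. Using them $d$ more times shows that the parallel classes of $u$ and $u'$ have the same size. Form the bipartite multigraph on the parallel classes with one edge for each pair $(u,u')$. Each of its components is regular, so it has a perfect matching. Choose the pairs $(u,u')$ along this matching. By induction the $g_u$ are isomorphisms, and they map $S_u$ onto $S_{u'}$. Hence $g_t$ is an isomorphism.\qed
\end{proof}

\begin{proposition}[Mapping a Piece]\label{prop:piece}
Let $\bar x$ in $G$ and $\bar x'$ in $G'$ have length at most $h$, with $\bar x\preceq\bar x'$. There is a map $g\colon B\to B'$ such that $\bar x\bar c\preceq\bar x'g(\bar c)$ for every clique $\bar c$ of $\Gamma^+[B]$. In particular, $g$ preserves types and $g(\bar x)=\bar x'$. In the counting setting, $g$ can be chosen to be an isomorphism from $\Gamma^+[B]$ to $\Gamma'^+[B']$.
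\end{proposition}
\begin{proof}
As $B$ is countable, we can enumerate the finite types. Let $F_j,F'_j$ be the sets of realisations of the first $j$ of them. The graphs $\Delta=\Gamma^+[F_j]$ and $\Delta'=\Gamma'^+[F'_j]$ are finite, and $K_h$-minor-free by Prop.~\ref{prop:plus}(3).

By Props.~\ref{prop:transfer}(1) and \ref{prop:plus}(1), the pairs $\bar c,\bar c'$ with $\bar x\bar c\sim\bar x'\bar c'$ form a back-and-forth system with $w$ pebbles between $\Delta$ and $\Delta'$. Such tuples therefore satisfy the same $\LL^w$ formulas in these graphs. Define $\bar c\mathrel R\bar c'$ by $\bar x\bar c\preceq\bar x'\bar c'$. By Prop.~\ref{prop:transfer}, $R$ meets the hypotheses of Prop.~\ref{prop:finite}, with bijective $\pi$ in the counting setting.

We obtain a suitable map $F_j\to F'_j$ for every $j$. It preserves types, so it restricts to a suitable map $F_i\to F'_i$ for $i<j$. There are finitely many maps for each $j$, and K\"onig's lemma gives $g$.\qed
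\end{proof}

\subsection{Reducibility of Local Programs}

\begin{theorem}[Width of Positive Formulas]\label{th:pos}
For every $h$ there is a $k$ such that, for every $\sigma$, every positive existential formula with $p$ free variables is equivalent to a $\PP^{k+p}$ formula on all $K_h$-minor-free structures. For fixed $h$, this formula is computable.
\end{theorem}
\begin{proof}
We work in the positive setting and prove the following claim. Let $A\subseteq G$ be finite, and let $\bar q$ be a clique of $\Gamma^+$ with $\bar q\preceq\bar q'$, where $\bar q'$ is in $G'$. Then $\bar q\mapsto\bar q'$ extends to a map $f\colon A\cup\bar q\to G'$ such that $\bar c\preceq f(\bar c)$ for every clique $\bar c$ of $\Gamma^+$ in its domain.

We use induction on $|A\setminus\bar q|$. If this set is empty, there is nothing to do. Otherwise take $a\in A\setminus\bar q$ and $a'$ with $\bar qa\preceq\bar q'a'$. Let $g\colon B\to B'$ be given by Prop.~\ref{prop:piece} for these tuples. Let $D$ be a component of $\Gamma-B$ that meets $A$. By Prop.~\ref{prop:escape}(2), $N(D)$ is a clique $\bar s$ of $\Gamma^+[B]$, so $\bar s\preceq g(\bar s)$. Since $D$ avoids $\bar qa$, the induction hypothesis extends $\bar s\mapsto g(\bar s)$ to $A\cap D$. Let $f$ agree with $g$ on $B$ and with these extensions elsewhere. By Prop.~\ref{prop:plus}(2), each clique of $\Gamma^+$ lies in $B$ or in some $D\cup N(D)$. This proves the claim.

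If every $\PP^k$ sentence true in $G$ is true in $G'$, the claim applies with $\bar q$ empty. Every fact lies on a clique, so every finite substructure of $G$ has a homomorphism to $G'$. Positive existential sentences thus pass from $G$ to $G'$, and Prop.~\ref{prop:comp} proves the theorem for $p=0$.

For a formula $\varphi(x_1,\ldots,x_p)$, add monadic symbols $X_1,\ldots,X_p$ to $\sigma$ and translate the sentence $\exists\bar y\,(\varphi(\bar y)\wedge\bigwedge_iX_i(y_i))$. In the result, rename the bound variables apart from the $x_i$ and replace each atom $X_i(y)$ by $y=x_i$.\qed
\end{proof}

\begin{theorem}[Reducibility of Local Programs]\label{th:red}
For all $h$ and $a$ there is an $n$ such that the local programs with predicates of arity at most $a$ are reducible to $\Horn_{n,2}$ over the $K_h$-minor-free graphs. For fixed $h$ and $a$ the rewriting is computable. It keeps non-recursive programs non-recursive, and it negates only predicates that depend on the graph alone.
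\end{theorem}
\begin{proof}
Let $n=k+a$, and unfold the non-recursive predicates. The target and each recursive predicate $P$ are then defined by a positive existential formula $\varphi_P$ over $\sigma$ and the recursive predicates. The program computes the least fixed point of these definitions. By Th.~\ref{th:pos}, applied to the enlarged signature, replace each $\varphi_P$ by a $\PP^n$ formula $\psi_P$.

The recursive predicates are monadic or guarded. So at each stage of the iteration, adding them to the background knowledge gives a structure with the same graph. Hence the $\psi_P$ produce the same stages as the $\varphi_P$. Translate the $\psi_P$ as in Prop.~\ref{prop:transl}, defining the domain and $E$ from the original $\sigma$-facts. No negated predicate depends on a recursive one. The resulting program is therefore stratified and computes the same fixed point.\qed
\end{proof}

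\section{Non-reducibility}\label{sec:neg}

We now show that neither the excluded minor nor the negation can be dropped. Let $J$ be a connected cubic graph. Subdivide each edge $e=uv$ by two vertices $(u,e)$ and $(v,e)$, and call the result $J^*$. The clause $C_J\in\dyad$ has a variable for each vertex of $J^*$, a dyadic body literal with its own predicate for each edge of $J^*$, and a monadic head.

Following \cite{cfi}, we define background knowledge $G_0$ with a \emph{fibre} over each vertex of $J^*$. The fibre over $v\in J$ consists of the four assignments $\alpha$ of bits to the edges at $v$ that have even sum. The fibre over $(v,e)$ consists of the two bits. The predicate for the edge from $v$ to $(v,e)$ relates $\alpha$ to $\alpha(e)$. The predicate for the edge from $(u,e)$ to $(v,e)$ relates equal bits. The structure $G_1$ is the same, except that for one edge $e$ the last predicate relates unequal bits.

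Both graphs are cubic. The body of $C_J$ is satisfied in $G_0$ by setting every bit to zero. It is not satisfiable in $G_1$, where the sum of all bits would be even when grouped by vertices and odd when grouped by edges. However, $G_0$ and $G_1$ satisfy the same $\CC^m$ sentences whenever the treewidth of $J$ is large enough in terms of $m$ \cite{cfi,dr}. Such a $J$ can be chosen planar.

\begin{theorem}[Classification]\label{th:class}
Let $\Cl$ be a class of finite graphs closed under topological minors.
\begin{enumerate}
\item $\dyad$ is reducible to a finite set over $\Cl$ if and only if $\Cl$ excludes a minor.
\item $\dyad$ is definitely reducible to a finite set over $\Cl$ if and only if $\Cl$ has bounded treewidth.
\end{enumerate}
\end{theorem}
\begin{proof}
Sufficiency in (1) follows from Th.~\ref{th:red}. For sufficiency in (2), let $t$ bound the treewidth. The image of a clause body in the background knowledge has treewidth at most $t$. So a clause can be replaced by the finitely many clauses that arise from it by identifying variables and whose bodies have treewidth at most $t$. Such a body, with its at most two head variables left free, is equivalent to a positive existential formula of width $t+3$ \cite{kv}. Prop.~\ref{prop:transl} applies.

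For necessity, let $\Me$ be finite, with at most $m$ term variables in each metarule. Each stage in the evaluation of an $\Me$-program on $G_0$ and $G_1$ is defined on both by one formula of width $m$. Choose a planar $J$ of large enough treewidth. Then the target of any $\Me$-program is non-empty on $G_0$ if and only if it is non-empty on $G_1$.

A minor of maximum degree three is also a topological minor. So if $\Cl$ excludes no minor, it contains the graphs of $G_0$ and $G_1$, and no $\Me$-program computes $C_J$ on both. This proves (1).

If $\Cl$ has unbounded treewidth, it has every planar graph as a minor \cite{rs}. It therefore contains $J^*$ and all subgraphs of $K_4$. Let $A$ be the body of $C_J$, read as background knowledge. Let $G_2$ be the image of $G_1$ under a map to $\{1,2,3,4\}$ that is injective on each fibre. The graphs of $A$ and $G_2$ are in $\Cl$. The body of $C_J$ is not satisfiable in $G_2$: each predicate belongs to one pair of fibres, so a solution would lift to $G_1$.

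Suppose that a definite $\Me$-program computes $C_J$ over $\Cl$. Its target is non-empty on $A$. Definite programs are preserved by homomorphisms, and there are homomorphisms $A\to G_0$ and $G_1\to G_2$. So the target is non-empty on $G_0$, hence on $G_1$, and hence on $G_2$. This is a contradiction.\qed
\end{proof}

\section{Extension to First-Order Logic}\label{sec:fo}

Th.~\ref{th:pos} does not extend as it stands to all first-order sentences, since first-order sentences of width $k$ cannot distinguish two stars with at least $k$ leaves. Counting quantifiers are all that is missing.

\begin{theorem}[Width of First-Order Logic]\label{th:fo}
For every $h$ there is a $k$ such that, for every $\sigma$, every first-order sentence is equivalent to a $\CC^k$ sentence on all $K_h$-minor-free structures, finite or infinite. For fixed $h$, this sentence is computable.
\end{theorem}
\begin{proof}
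We work in the counting setting, with $G$ and $G'$ satisfying the same $\CC^k$ sentences. By Prop.~\ref{prop:comp}, it suffices to give a back-and-forth system between them.

Call a countable set $H\subseteq G$ \emph{closed} if, for every component $D$ of $\Gamma-H$, the set $N(D)$ is a clique $\bar s$ of $\Gamma^+$ and $D$ avoids $B(\bar s)$. Closed subsets of $G'$ are defined likewise.

Each set $B(\bar x)$ with $|\bar x|\leq h$ is closed. By Prop.~\ref{prop:escape}(2), we only need to check that $B(\bar s)\subseteq B(\bar x)$ for a clique $\bar s$ in $B(\bar x)$. Let $c\in B(\bar s)$. For every $c_1\in G$ with $\bar xc_1\sim\bar xc$ there is an $\bar s_1$ with $\bar x\bar s_1c_1\sim\bar x\bar sc$. There are finitely many possible $\bar s_1$. For each of them there are finitely many possible $c_1$, by Prop.~\ref{prop:transfer}(2). So $c\in B(\bar x)$.

A \emph{position} is an isomorphism $f\colon\Gamma^+[H]\to\Gamma'^+[H']$ between closed sets such that $\bar c\sim f(\bar c)$ for every clique $\bar c$. Every fact lies on a clique, so a position is a partial isomorphism from $G$ to $G'$. Prop.~\ref{prop:piece}, applied to the empty tuples, provides a position. By symmetry, it remains to extend a position $f$ to a given $c\in G\setminus H$.

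Let $D$ be the component of $c$ in $\Gamma-H$, let $\bar s$ list $N(D)$, and put $\bar s'=f(\bar s)$. Then $\bar s\sim\bar s'$, and the type of $c$ over $\bar s$ is infinite because $H$ is closed. Apply Prop.~\ref{prop:escape}(1) to $\bar s,\bar s'$ with $M'\supseteq H'$. It gives $c'\in G'$ with $\bar sc\sim\bar s'c'$ whose component $D'$ in $\Gamma'-B(\bar s')$ avoids $H'$.

The component of $c$ in $\Gamma-\bar s$ is $D$, which avoids $B(\bar s)$. By transfer, the component of $c'$ in $\Gamma'-\bar s'$ avoids $B(\bar s')$, so it equals $D'$. Thus $D'$ is also a component of $\Gamma'-H'$.

Let $g\colon B(\bar sc)\to B(\bar s'c')$ be the isomorphism of Prop.~\ref{prop:piece}. It agrees with $f$ on $\bar s$. It preserves types over $\bar sc$, so by transfer it maps $B(\bar sc)\cap D$ onto $B(\bar s'c')\cap D'$. Extend $f$ by this part of $g$. The new domain contains $c$. It is closed, because each component of its complement is a component of $\Gamma-H$ or of $\Gamma-B(\bar sc)$. The same holds for the new range. By Prop.~\ref{prop:plus}(2), every clique that meets $D$ lies in $D\cup\bar s$, and likewise for $D'$. The extended map is therefore a position.\qed
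\end{proof}

By the correspondence in \cite{cfi} between counting logic and the Weisfeiler--Leman algorithm, Th.~\ref{th:fo} has an algorithmic reading. On finite $K_h$-minor-free graphs, every first-order property is determined by a constant number of rounds of the $k$-dimensional algorithm. Only the number of rounds depends on the property.

The structures $G_0$ and $G_1$ show that Th.~\ref{th:fo} fails on every class that is closed under topological minors and excludes no minor. Table~\ref{tab:sum} collects the results.

\begin{table}[t]
\centering
\caption{Results for graph classes closed under topological minors.}\label{tab:sum}
\begin{tabular}{|l|c|c|c|}
\hline
 & \multicolumn{2}{c|}{$\dyad$ reducible to a finite set} & First-order logic\\
\cline{2-3}
Class & definite & with negation & within some $\CC^k$\\
\hline
bounded treewidth & yes & yes & yes\\
unbounded treewidth, excluded minor & no & yes & yes\\
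no excluded minor & no & no & no\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

Whether finitely many metarules are enough depends on the graph of the background knowledge. If it excludes a fixed minor, then one finite set, used with negation, expresses all local programs of a given arity, however long their rules. Among classes closed under topological minors this condition is exact, and it also marks where first-order logic can be written with boundedly many variables and counting.

Three limitations remain. Our proof gives no explicit bound on the size of the rewritten program. It does not cover unguarded dyadic recursion, which can create a dense graph from a sparse one. Finally, the arity of the invented predicates depends on the constants in Grohe's theorem, and we have not estimated it. Tourret and Cropper \cite{tc} proposed triadic pivots as a way around their negative result. We leave open whether triadic invented predicates, with negation, suffice over planar graphs.

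\end{document}
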